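\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\def\sS{\mathsf{S}}
\def\sI{\mathsf{I}}
\def\sR{\mathsf{R}}
\def\cI{\mathcal{I}}
\def\cX{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf
The Optimality System of a Stackelberg Epidemic Game with Budget Constraint:
A Simple Proof of Short-Horizon Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A government facing an epidemic has to divide its funds between social distancing and vaccination while foreseeing how people will react. Liu and Dayan{\i}kl{\i} model this problem as a Stackelberg mean-field game and show that its forward-backward ordinary differential equation (FBODE) system is uniquely solvable on a short horizon. We give a simpler proof of their theorem, in which one Lipschitz estimate for an integration operator yields both a contraction and an a priori bound. As in the original proof, uniqueness holds among solutions whose policy lies in a prescribed box. If the recommended policy is interior to the box, our horizon is independent of the initial distribution and the initial budget. We also show that, for short horizons and a vaccination cap above the recommended rate, the guidelines stay in $[0,1]$ exactly when their positive recommended levels are at most $1$.
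\end{abstract}

\section{Introduction}
Social distancing and vaccination slow an epidemic, but they draw on the same public funds, and their effect depends on how individuals respond. A model for choosing between them has to track the disease, the budget and the behavior of the population together.

In the control literature, a central planner steers a compartmental model, and optimality is expressed through coupled state and adjoint equations. Uniqueness is commonly proved for a small horizon; see, e.g.,~\cite{FLM,Freddi}. Individual responses can be described by mean-field games (MFGs)~\cite{LL,HMC}, which have been applied to epidemics in~\cite{EHT,LYLMD}, among others. Short-horizon well-posedness results for finite-state MFGs can be found in~\cite{CF,NS,LYLMD}.

A Stackelberg MFG adds a principal who optimizes against the equilibrium of the population, as in the epidemic model of~\cite{ACDL}. Liu and Dayan{\i}kl{\i}~\cite{LD} give this principal a budget process. Their optimality system consists of fourteen forward-backward ordinary differential equations (FBODE) and four algebraic equations for the policy. Their main theorem~\cite[Theorem~III.3]{LD} states that this system has a unique bounded continuous solution if the horizon is short.

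Our contribution is a short, self-contained proof of that theorem (Theorem~\ref{thm:main}). Uniqueness is among solutions with policy in a prescribed box, as it is in the proof in~\cite{LD}. The argument works for any box $[0,\Lambda]^3\times[0,V]$ with the recommended policy in its interior. Its horizon does not shrink with the initial budget, so it covers budgets that run out before the final time. For a short horizon and $V$ above the recommended vaccination rate, Proposition~\ref{prop:adm} determines when the solution lies in the original box, where $\Lambda=1$. This includes recommended guidelines equal to $1$.

The closest prior work is the proof in~\cite{LD}, which is the only earlier proof we know. It iterates on policies. Evaluating its map requires solving two forward-backward systems, one for the agents and one for the adjoint variables. The proof therefore uses a separate well-posedness result for the agents' game, a Hessian estimate for the Hamiltonian, and Gr\"onwall estimates built up equation by equation. We iterate on the whole trajectory, so evaluating our map only requires integrating known functions, and none of those ingredients is needed.

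The tools themselves are classical. Falb and de Jong~\cite{FdJ} treat the boundary value problems of optimal control as integral equations and solve them by contraction. Cirant, Gianni and Mannucci~\cite{CGM} freeze the nonlinearity of a parabolic MFG system, solve the forward equation, and insert the result into the terminal condition; we treat the budget in the same way. Bounding states and adjoints in order to obtain small-time uniqueness is familiar from~\cite{FLM}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the FBODE system and proves the theorem, and Section~\ref{sec:concl} closes with open questions. The appendix proves Proposition~\ref{prop:adm}.

\section{Model Formulation}
\label{sec:model}
We summarize the model of~\cite{LD}, beginning with the population and then turning to the principal.

\subsection{Minor Agent's Game}
Over a horizon $T>0$, an agent moves among the health states $E=\{\sS,\sI,\sR\}$. The principal announces guidelines $\lambda_t=(\lambda_t^e)_{e\in E}$ and a vaccination rate $v_t$. A susceptible agent with socialization level $\alpha_t$ becomes infected at rate $\beta\alpha_tZ_t$, where $Z_t$ is the aggregate socialization of the infected. The transitions $\sS\to\sR$, $\sI\to\sR$ and $\sR\to\sS$ have rates $v_t$, $\gamma$ and $\eta$. Per unit time, an agent pays her squared deviation from the guideline, plus $c_\sI$ while infected.

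Let $u=(u^e)_{e\in E}$ be the value function and $p=(p^e)_{e\in E}$ the state distribution, which starts from a point $\pi_0$ of the probability simplex $\Delta_p$. In the equilibrium described in~\cite{LD}, infected and recovered agents follow their guidelines, and
\begin{equation}
\label{eq:alpha}
Z=\lambda^\sI p^\sI,\quad
\alpha=\lambda^\sS+\tfrac12\beta Zw,\quad
w:=u^\sS-u^\sI .
\end{equation}
Below, \eqref{eq:alpha} serves as the definition of $Z$ and $\alpha$.

\subsection{Stackelberg Mean-Field Game with Budget Process}
The principal chooses $\theta=(\lambda,v)$ in the set $\Theta$ of measurable maps from $[0,T]$ to $[0,1]^3\times[0,V]$. Her cost is
\begin{multline*}
\int_0^T\!\Big[K^p(p_t^\sI)^2
+\tfrac12(\theta_t-\bar\theta)^{\top}K(\theta_t-\bar\theta)\Big]dt\\
+K^b\big(\min\{0,B_T\}\big)^2 ,
\end{multline*}
where $\bar\theta=(\bar\lambda^\sS,\bar\lambda^\sI,\bar\lambda^\sR,\bar v)$ is the recommended policy and $K=\operatorname{diag}(K^\sS,K^\sI,K^\sR,K^v)$. The budget $B$ starts at $b_0$ and is spent on distancing and vaccination at unit prices $m^e$ and $m^v$. A minimizer is called a Stackelberg mean-field equilibrium (SMFE).

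Throughout, $\eta\ge0$, and the constants $\beta$, $\gamma$, $c_\sI$, $K^p$, $K^e$, $K^v$, $K^b$, $m^e$, $m^v$, $\bar\lambda^e$, $\bar v$, $b_0$ are positive. The proof in~\cite{LD} takes $V$ large; we need only $V>\bar v$.

\section{Main Theoretical Results}
\label{sec:main}
Let $\varphi$, $\psi$ and $\chi$ be the adjoint variables of $p$, $u$ and $B$, and put $D:=\varphi^\sI-\varphi^\sS$. The policy equations of~\cite{LD} are
{\small
\begin{equation}
\label{eq:opt}
\begin{aligned}
K^\sS(\bar\lambda^\sS-\lambda^\sS)&=\beta Z(p^\sS D+w\psi^\sS)+m^\sS p^\sS\chi,\\
K^\sI(\bar\lambda^\sI-\lambda^\sI)&=\beta p^\sI\big[(2\alpha-\lambda^\sS)p^\sS D+\alpha w\psi^\sS\big]+m^\sI p^\sI\chi,\\
K^\sR(\bar\lambda^\sR-\lambda^\sR)&=m^\sR p^\sR\chi,\\
K^v(\bar v-v)&=(u^\sS-u^\sR)\psi^\sS-p^\sS(\varphi^\sS-\varphi^\sR+m^v\chi).
\end{aligned}
\end{equation}}%
They are coupled with the FBODE system
{\small
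\begin{align}
\dot p^\sS&=-\beta\alpha Zp^\sS-vp^\sS+\eta p^\sR,\nonumber\\
\dot p^\sI&=\beta\alpha Zp^\sS-\gamma p^\sI,\nonumber\\
\dot p^\sR&=\gamma p^\sI+vp^\sS-\eta p^\sR,\nonumber\\
\dot u^\sS&=\beta\alpha Zw+v(u^\sS-u^\sR)-(\lambda^\sS-\alpha)^2,\nonumber\\
\dot u^\sI&=\gamma(u^\sI-u^\sR)-c_\sI,\nonumber\\
\dot u^\sR&=\eta(u^\sR-u^\sS),\nonumber\\
\dot B&=-\textstyle\sum_{e\in E}m^e(1-\lambda^e)p^e-m^vvp^\sS,\nonumber\\
\dot\varphi^\sS&=-\beta\alpha ZD+v(\varphi^\sS-\varphi^\sR)+\big(m^\sS(1-\lambda^\sS)+m^vv\big)\chi,\nonumber\\
\dot\varphi^\sI&=-2K^pp^\sI-\beta\lambda^\sI\big[(2\alpha-\lambda^\sS)p^\sS D+\alpha w\psi^\sS\big]\nonumber\\
&\qquad+\gamma(\varphi^\sI-\varphi^\sR)+m^\sI(1-\lambda^\sI)\chi,\nonumber\\
\dot\varphi^\sR&=\eta(\varphi^\sR-\varphi^\sS)+m^\sR(1-\lambda^\sR)\chi,\nonumber\\
\dot\psi^\sS&=-\tfrac12\beta^2Z^2p^\sS D-(\beta\alpha Z+v)\psi^\sS+\eta\psi^\sR,\nonumber\\
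\dot\psi^\sI&=\tfrac12\beta^2Z^2p^\sS D+\beta\alpha Z\psi^\sS-\gamma\psi^\sI,\nonumber\\
\dot\psi^\sR&=v\psi^\sS+\gamma\psi^\sI-\eta\psi^\sR,\nonumber\\
\dot\chi&=0,\label{eq:fbode}
\end{align}}%
and the boundary conditions
\begin{equation}
\label{eq:bc}
\begin{gathered}
p_0=\pi_0,\quad B_0=b_0,\quad \psi_0=0,\\
u_T=0,\quad \varphi_T=0,\quad \chi_T=2K^b\min\{0,B_T\}.
\end{gathered}
\end{equation}
These are equations (7) and (8) of~\cite{LD}, abbreviated using~\eqref{eq:alpha} and $\lambda^\sS+\beta Zw=2\alpha-\lambda^\sS$. They are derived there as necessary conditions for an SMFE. Our arguments use only the equations themselves.

Write $z=(\varphi,\psi,\chi)$ and $x=(p,u,B,z)\in\mathbb R^{14}$. Two structural facts can be read off the system.
\begin{itemize}
\item[(a)] System~\eqref{eq:fbode} has the form $\dot x=F(x,\theta)$, where $F$ is polynomial, free of $B$, and affine in $z$. The equations for $u$ do not contain $z$.
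\item[(b)] The right-hand sides of~\eqref{eq:opt} are affine in $\theta$ and vanish when $z=0$. So~\eqref{eq:opt} is a linear system $M(x)\theta=r(x)$, where $M$ and $r$ are polynomial and free of $B$, with $M=K$ and $r=K\bar\theta$ when $z=0$.
\end{itemize}

\begin{definition}
\label{def:sol}
A \emph{solution} is a pair $(x,\theta)$ on $[0,T]$, with $x$ absolutely continuous and $\theta$ measurable, that satisfies~\eqref{eq:opt} and~\eqref{eq:fbode} almost everywhere, together with~\eqref{eq:bc}. Policies that agree almost everywhere are identified.
\end{definition}

This class contains the continuous solutions considered in~\cite{LD}, and it imposes no bound or sign on $x$ or $\alpha$. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for its essential supremum over $[0,T]$. Set
\[
\bar x:=(\pi_0,0,b_0,0),\qquad \kappa:=1+2K^b .
\]

\begin{lemma}
\label{lem:int}
For every $g\in L^\infty([0,T];\mathbb R^{14})$, exactly one absolutely continuous path $\cI[g]$ has derivative $g$ and satisfies~\eqref{eq:bc}. Moreover, $\cI[0]\equiv\bar x$ and
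\begin{equation}
\label{eq:lip}
\|\cI[g]-\cI[g']\|\le\kappa T\,\|g-g'\| .
\end{equation}
\end{lemma}

\begin{proof}
Integrate $p,B,\psi$ forward from time $0$. This determines $B_T$, and hence $\chi_T$. Then integrate $u,\varphi,\chi$ backward from time $T$. For $g=0$ the result is $\bar x$, because $b_0>0$. Replacing $g$ by $g'$ changes each integral by at most $T\|g-g'\|$, and so changes $\chi_T$ by at most $2K^bT\|g-g'\|$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $U=[0,\Lambda]^3\times[0,V]$ with $\Lambda>\max_e\bar\lambda^e$ and $V>\bar v$. There is $T_0>0$, independent of $\pi_0$ and $b_0$, such that for $0<T\le T_0$ the system~\eqref{eq:opt}--\eqref{eq:bc} has exactly one solution whose policy takes values in $U$. This solution is smooth on $[0,T]$, and in particular bounded and continuous.
\end{theorem}

\begin{proof}
We eliminate $\theta$ near $\bar x$ and then use~\eqref{eq:lip} twice: to find a unique solution near $\bar x$, and to show that every solution with policy in $U$ is near $\bar x$.

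\textbf{Step 1. Elimination of the policy.}
Let $N_\delta$ be the closed $\delta$-neighborhood of
\[
N:=\{x:\ p\in\Delta_p,\ u=0,\ z=0\}\ni\bar x .
\]
Both sets are convex. They are compact apart from the coordinate $B$, which does not occur in $F$, $M$ or $r$. On $N$, fact~(b) shows that $M$ is invertible and that $\vartheta:=M^{-1}r$ equals $\bar\theta$, an interior point of $U$. Hence there is $\delta\in(0,1)$ such that $M$ is invertible and $\vartheta\in U$ throughout $N_\delta$. The function $f(x):=F(x,\vartheta(x))$ is smooth near $N_\delta$, so on $N_\delta$ it is bounded by some $L>0$ and is $L$-Lipschitz.

\textbf{Step 2. Existence.}
Assume $\kappa LT\le\delta$. On the complete metric space $\cX:=C([0,T];N_\delta)$, define $\Gamma(x):=\cI[f(x)]$. By Lemma~\ref{lem:int},
\begin{equation}
\label{eq:contr}
\begin{aligned}
\|\Gamma(x)-\bar x\|&\le\kappa LT,\\
\|\Gamma(x)-\Gamma(x')\|&\le\kappa LT\,\|x-x'\| .
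\end{aligned}
\end{equation}
Thus $\Gamma$ is a contraction of $\cX$ into itself, and by Banach's theorem it has a unique fixed point $x^*$. The pair $(x^*,\vartheta(x^*))$ is a solution with policy in $U$. It is smooth because $\dot x^*=f(x^*)$.

\textbf{Step 3. Uniqueness.}
Let $(x,\theta)$ be any solution with policy in $U$. Since $Z=\lambda^\sI p^\sI$, we have $\dot p=A_tp$ with
\[
A_t=\begin{pmatrix}
-\beta\alpha Z-v&0&\eta\\
0&\beta\alpha\lambda^\sI p^\sS-\gamma&0\\
v&\gamma&-\eta
\end{pmatrix}.
\]
This matrix is bounded on $[0,T]$, and its off-diagonal entries are nonnegative whatever the sign of $\alpha$. For large $c$, the path $e^{ct}p_t$ therefore solves a linear equation with the entrywise nonnegative matrix $A_t+cI$. Its Picard iterates from $\pi_0$ are nonnegative, so $p\ge0$. The three components of $\dot p$ sum to zero, so $p_t\in\Delta_p$ for all $t$.

By fact~(a), there is $C>0$, independent of the solution and of $T$, such that
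\begin{equation}
\label{eq:growth}
|F(x,\theta)|\le C(1+|z|)
\end{equation}
whenever $p\in\Delta_p$, $|u|\le1$ and $\theta\in U$. Assume $\kappa CT\le\delta/2$. Since $\dot u$ does not involve $z$, we have $|\dot u|\le C$ as long as $|u|\le1$. As $u_T=0$ and $CT<1$, going backward from $T$ we see that $|u|$ never reaches $1$. So~\eqref{eq:growth} holds along the whole solution.

Now $x=\cI[F(x,\theta)]$, and the finite number $\rho:=\|x-\bar x\|$ bounds $\|z\|$. Lemma~\ref{lem:int} gives
\[
\rho\le\kappa CT(1+\rho)\le\tfrac12\delta+\tfrac12\rho ,
\]
so $\rho\le\delta$ and $x\in\cX$. Then~\eqref{eq:opt} forces $\theta=\vartheta(x)$ almost everywhere. Hence $x=\Gamma(x)$, and $x=x^*$.

We may take $T_0=\delta/(\kappa\max\{L,2C\})$. None of these constants depends on $\pi_0$ or $b_0$.
\end{proof}

If every $\bar\lambda^e<1$, as in the experiments of~\cite{LD}, the choice $\Lambda=1$ gives~\cite[Theorem~III.3]{LD}. If some $\bar\lambda^e\ge1$, a larger $\Lambda$ still gives a bounded continuous solution, and it is unique in a class of policies that contains $\Theta$. The only remaining question is whether its guidelines respect the cap $1$. The appendix proves the following answer.

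\begin{proposition}
\label{prop:adm}
Fix all model data other than $T$, including $\pi_0$ and $b_0$, and let $V>\bar v$. For all sufficiently small $T$, a solution with $\theta\in\Theta$ exists if and only if $\bar\lambda^e\le1$ for every $e\in E$. In that case it is unique and smooth, and $\alpha_t\in[0,1]$ for all $t$.
\end{proposition}

The condition $\bar\lambda^e\le1$ is natural for a socialization level, but it is not written out in~\cite{LD}. Proposition~\ref{prop:adm} shows that it must be read into the statement there if the policy is to belong to $\Theta$.

\section{Conclusions and Future Directions}
\label{sec:concl}
On a short horizon, and for policies in a box around the recommended one, the FBODE system of~\cite{LD} is well posed because of the structural facts (a) and (b), the invariance of the simplex, and the estimate~\eqref{eq:lip}. The proof is constructive: by~\eqref{eq:contr}, the iterates of $\Gamma$ started at $\bar x$ converge geometrically with ratio at most $\kappa LT$.

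Like the original theorem, ours concerns the optimality system, and we do not prove that its solution is an SMFE. A verification result would be a natural next step. Long horizons, on which the bounds on the policy may become active, also call for further work.

\appendices

\section{Proof of Proposition~\ref{prop:adm}}
Choose $\Lambda>\max\{1,\max_e\bar\lambda^e\}$, and let $(x,\theta)$ be the smooth solution given by Theorem~\ref{thm:main}. Any solution with policy in $\Theta$ must equal it, so we have to decide whether $\lambda^e\le1$ for all $e$. Here $C$ may change from line to line. Both $C$ and the $O(\cdot)$ terms depend on the data, but are uniform in $t$ and in small $T$.

By~\eqref{eq:contr}, $x=\bar x+O(T)$. Since $\vartheta$ and $f$ are Lipschitz on $N_\delta$,
\[
\theta=\bar\theta+O(T),\qquad \dot x=F(\bar x,\bar\theta)+O(T),
\]
and $\alpha=\bar\lambda^\sS+O(T)$. For small $T$ we get $B_T>0$, so $\chi\equiv0$ and $\lambda^\sR\equiv\bar\lambda^\sR$.

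\textbf{Necessity.}
At time $T$ we have $u=\varphi=0$ and $\chi=0$, so~\eqref{eq:opt} gives $\theta_T=\bar\theta$. If $\bar\lambda^e>1$, then $\lambda^e>1$ on an interval, and $\theta\notin\Theta$.

\textbf{Sufficiency.}
We show that $\lambda^\sS\le\bar\lambda^\sS$ and $\lambda^\sI\le\bar\lambda^\sI$. If $\pi_0^\sI=0$, then $p^\sI\equiv0$ and~\eqref{eq:opt} gives equality. Let $\pi_0^\sI>0$. We have $D_T=w_T=0$ and
\[
\dot D=-2K^p\pi_0^\sI+O(T),\qquad \dot w=c_\sI+O(T),
\]
so $D\ge0$ and $|w|\le CD$ for small $T$.

Next, $\psi$ solves a linear system with bounded coefficients, zero initial value and a source bounded by $Cp^\sS$. Also $\dot p^\sS\ge-Cp^\sS$, so $p_s^\sS\le Cp_t^\sS$ for $s\le t$. Variation of constants gives
\[
|\psi_t|\le C\int_0^tp_s^\sS\,ds\le CTp_t^\sS .
\]
Hence $|w\psi^\sS|\le CTp^\sS D$, and the first two equations of~\eqref{eq:opt} become
\begin{align*}
K^\sS(\bar\lambda^\sS-\lambda^\sS)&=\beta p^\sI p^\sS D\,\big(\bar\lambda^\sI+O(T)\big)\ge0,\\
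K^\sI(\bar\lambda^\sI-\lambda^\sI)&=\beta p^\sI p^\sS D\,\big(\bar\lambda^\sS+O(T)\big)\ge0 .
\end{align*}
So $\theta\in\Theta$ when every $\bar\lambda^e\le1$. Finally, for any $\pi_0$, the relation $\dot w=c_\sI+O(T)$ gives $w\le0$, and therefore $0<\alpha\le\lambda^\sS\le1$ for small $T$. \hfill$\square$

\end{document}
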